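# A Short Analysis of a Perfectly Truthful Calibration Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration measure is truthful when no report has lower expected error than the true probabilities. Hartline, Hu and Wu proved that their averaged two-bin calibration error (ATB) is truthful, complete and sound, and that it is quadratically related to the smooth calibration error and the lower distance to calibration.

We give a short, self-contained proof of their theorem, with better constants. We view the two bins as one sliding window of length one. Strict truthfulness, completeness and soundness then follow from one variance identity. The same view shows that the $\ell_1$ variant of ATB is exactly an earthmover distance between two distributions of residuals on the real line. Matching these residuals in sorted order leads to an explicit nearby calibrated predictor. The proof uses no duality theorem, no uniform convergence, and no approximation of distributions by finite samples.

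## 1 Introduction

A probabilistic forecast is *calibrated* if events that receive probability $v$ occur with frequency $v$. In practice, calibration is assessed by computing an error on a finite sample. For the usual error measures, a forecaster who knows the true probabilities can expect a better score by reporting something else (Haghtalab et al., 2024).

Hartline, Hu and Wu (2026), henceforth HHW, removed this incentive in the batch setting. Their measure cuts the prediction space at a random point and adds the squared biases of the two sides.

**Definition 1.1 (HHW).** Let $J$ be a distribution of prediction-state pairs $(v,y)\in[0,1]\times\{0,1\}$. Write
$$\Delta_1(q)=\mathbb E_J\big[(v-y)\mathbb I[v<q]\big],\qquad \Delta_2(q)=\mathbb E_J\big[(v-y)\mathbb I[v\ge q]\big].$$
The averaged two-bin calibration error and its $\ell_1$ variant are
$$\mathrm{ATB}(J)=\int_0^1\big(\Delta_1^2+\Delta_2^2\big)\,dq,\qquad \ell_1\text{-}\mathrm{ATB}(J)=\int_0^1\big(|\Delta_1|+|\Delta_2|\big)\,dq .$$

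### 1.1 Our Goal: A Direct Proof

We prove the following form of their main theorem. Here $\mathrm{smCal}$ is the smooth calibration error and $\mathrm{distCal}$ is the lower distance to calibration. Section 2 recalls all definitions.

**Theorem 1.2.**

1. $\mathrm{ATB}$ is interim truthful and strictly ex-ante truthful.
2. $\mathrm{ATB}$ and $\ell_1\text{-}\mathrm{ATB}$ are complete and sound.
3. On every distribution $J$,
$$\tfrac12\,(\ell_1\text{-}\mathrm{ATB})^2\le \mathrm{ATB}\le \ell_1\text{-}\mathrm{ATB},\tag{1}$$
$$\tfrac23\,\mathrm{smCal}\le \ell_1\text{-}\mathrm{ATB}\le 2\,\mathrm{smCal},\tag{2}$$
$$\mathrm{distCal}\le \ell_1\text{-}\mathrm{ATB}\le 3\,\mathrm{distCal}.\tag{3}$$

Inequalities (2) and (3) give $\mathrm{distCal}\le2\,\mathrm{smCal}$, a theorem of Błasiok et al. (2023) that HHW use as an input. Every inequality in HHW's Corollary 4.5 follows, including
$$\tfrac1{18}\mathrm{distCal}^2\le\tfrac29\mathrm{smCal}^2\le\mathrm{ATB}\le3\,\mathrm{distCal}\le6\,\mathrm{smCal}.$$
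Two constants improve. The lower constant in (3) rises from $1/3$ to $1$, and the upper constant in (2) falls from $6$ to $2$. Both new values are optimal (Remark 4.5). In particular, $\mathrm{ATB}\ge\frac12\mathrm{distCal}^2$.

### 1.2 Technical Overview

**The known proof.** HHW first bound $\mathrm{smCal}$ by $\ell_1\text{-}\mathrm{ATB}$ on finite sequences. They pass to general distributions through sample complexity theorems for both measures, using Rademacher complexity, contraction and a chaining bound. They reach $\mathrm{distCal}$ through the theorem of Błasiok et al. That theorem was first proved by linear programming duality. The simplest earlier proof we know, by Gopalan et al. (2026), uses Kantorovich–Rubinstein duality. HHW deduce completeness and soundness from these comparisons, and strict truthfulness from a separate recalibration argument.

**Two bins as one window.** Place the graphs of $\Delta_1$ and $\Delta_2$ side by side on $[-1,1]$. The resulting function is
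$$H_J=\mathbb E_J\big[(v-y)\,\mathbb I_{(v-1,\,v]}\big].$$
Its squared $L^2$ norm is $\mathrm{ATB}$ and its $L^1$ norm is $\ell_1\text{-}\mathrm{ATB}$. On a sample, this function is an average of independent terms. Computing its variance proves parts 1 and 2, without reference to any other calibration measure. Integrating it against a test function proves both sides of (2), directly for arbitrary $J$.

**Sorting the residuals.** The function $H_J$ is also a difference of two tail functions. One belongs to the residual $v-y$. The other belongs to the residual we would see if $y$ were redrawn with mean $v$. Thus $\ell_1\text{-}\mathrm{ATB}$ is the cost of matching the two residuals in sorted order. A matched pair may have different states. In that case its residuals have opposite signs, and the gap between them pays for repairing the mismatch. This replaces duality in the proof of (3).

### 1.3 Related Work

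**Truthful calibration errors.** Haghtalab et al. (2024) and Qiao and Zhao (2025) study approximate truthfulness in sequential prediction, where Gokul et al. (2026) rule out exact truthfulness for complete and sound measures. Lu et al. (2025) extend the batch construction to multiple classes and relate its expectation to proper losses.

Several ideas below come from HHW. Variance additivity is their explanation of truthfulness. Identity (7) retains a term that they discard in the proof of their Lemma B.1. The lower bound in (2) is a continuous form of their threshold decomposition, and Lemma 4.1 is their continuity estimate. The algorithm and the testing lower bound in Section 5 are also theirs.

**Kernel calibration errors.** The window representation exhibits ATB as a squared kernel calibration error in the sense of Kumar et al. (2018), with kernel $1-|v-v'|$. The connection between this kernel and randomly shifted bins appears in Rahimi and Recht (2007).

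**Calibration and transport.** Comparing $J$ with a copy whose states are redrawn is an established idea (Widmann et al., 2021; Gopalan and Hu, 2025). Błasiok and Nakkiran (2024) gave a second proof that $\mathrm{smCal}$ and $\mathrm{distCal}$ are equivalent.

Closest to Section 4.3 is the work of Gopalan et al. (2026). They transport $J$ to its redrawn copy under the cost $|v-v'|+|y-y'|$, and show that allowing states to change does not reduce the distance to calibration. We follow this plan with the smaller cost $|(v-y)-(v'-y')|$. The transport problem then lives on a line, where the classical quantile coupling solves it (Vallender, 1974). To our knowledge, the description of $\ell_1\text{-}\mathrm{ATB}$ by residuals and the resulting proof are new.

### 1.4 Paper Organization

Section 2 fixes definitions. Section 3 proves parts 1 and 2 of Theorem 1.2, and Section 4 proves part 3. Section 5, which the main theorem does not need, recovers HHW's guarantees for estimation and testing.

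## 2 Preliminaries

All functions are assumed measurable.

### 2.1 Calibration

A distribution $J$ of $(v,y)$ is *calibrated* if $\mathbb E[y\mid v]=v$ almost surely. Equivalently, $\mathbb E[(v-y)f(v)]=0$ for all bounded $f$. For any random variable $z$, the pair $(\mathbb E[y\mid z],y)$ is calibrated, by the tower rule.

The *smooth calibration error* (Kakade and Foster, 2008) and the *lower distance to calibration* (Błasiok et al., 2023) are
$$\mathrm{smCal}(J)=\sup_w\mathbb E_J[(v-y)w(v)],\qquad \mathrm{distCal}(J)=\inf\mathbb E|u-v|.$$
The supremum ranges over $1$-Lipschitz $w:[0,1]\to[-1,1]$. The infimum ranges over random triples $(u,v,y)$ with $(v,y)\sim J$ and $(u,y)$ calibrated. We write $\mathrm{Br}(J)=\mathbb E_J(v-y)^2$ for the Brier loss.

### 2.2 Completeness and Soundness

Let $J_S$ be the empirical distribution of a sample $S\sim J^T$. A measure $\mathrm{Cal}$ is *complete* if $\mathbb E\,\mathrm{Cal}(J_S)\to0$ as $T\to\infty$ for every calibrated $J$. It is *sound* if $\liminf_T\mathbb E\,\mathrm{Cal}(J_S)>0$ for every other $J$.

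### 2.3 Truthfulness

For $\mathbf r,\mathbf p\in[0,1]^T$, let $\mathrm{Cal}(\mathbf r,\mathbf p)$ be the error of the distribution of $(r_t,y)$, where $t$ is uniform in $[T]$ and $y\sim\mathrm{Ber}(p_t)$. Write $\mathbf y\sim\mathbf p$ for independent states $y_t\sim\mathrm{Ber}(p_t)$. The measure is *interim truthful* if, for all $T,\mathbf r,\mathbf p$,
$$\mathbb E_{\mathbf y\sim\mathbf p}\mathrm{Cal}(\mathbf p,\mathbf y)\le\mathbb E_{\mathbf y\sim\mathbf p}\mathrm{Cal}(\mathbf r,\mathbf y).$$

Now let $D$ be a distribution of $(x,y)\in X\times\{0,1\}$, and put $p(x)=\mathbb E[y\mid x]$. For a predictor $r:X\to[0,1]$, let $J^r$ be the distribution of $(r(x),y)$. The measure is *strictly ex-ante truthful* if, for all $D,T,r$,
$$\mathbb E\,\mathrm{Cal}(J^p_S)\le\mathbb E\,\mathrm{Cal}(J^r_S),$$
with equality only when $r(x)=p(x)$ almost surely.

## 3 Truthfulness, Completeness and Soundness

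### 3.1 Two Bins as One Window

For $v\in[0,1]$ and $s\in[-1,1]$, define
$$\phi_v(s)=\mathbb I[v-1<s\le v],\qquad H_J(s)=\mathbb E_J[(v-y)\phi_v(s)].$$
All norms refer to Lebesgue measure on $[-1,1]$. Each window has length one, so
$$\|\phi_v\|_1=\|\phi_v\|_2=1,\qquad\|\phi_u-\phi_v\|_1=2|u-v|.\tag{4}$$

**Lemma 3.1.** We have $\mathrm{ATB}(J)=\|H_J\|_2^2$ and $\ell_1\text{-}\mathrm{ATB}(J)=\|H_J\|_1$. These quantities vanish exactly when $J$ is calibrated.

*Proof.* For $q\in(0,1]$ we have $H_J(q-1)=\Delta_1(q)$ and $H_J(q)=\Delta_2(q)$. This gives both formulas.

If $J$ is calibrated, then $H_J=0$. Conversely, suppose $H_J=0$ almost everywhere. By left-continuity, $\Delta_1=\Delta_2=0$ on $(0,1]$. The signed measure $A\mapsto\mathbb E[(v-y)\mathbb I[v\in A]]$ therefore vanishes on every $[0,q)$ and on $[0,1]$. Hence it is zero, and $J$ is calibrated. ∎

### 3.2 Error Decomposition

Parts 1 and 2 of the theorem are read off from the following lemma, which we prove afterwards.

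**Lemma 3.2.** For all $\mathbf r,\mathbf p\in[0,1]^T$,
$$\mathbb E_{\mathbf y\sim\mathbf p}\mathrm{ATB}(\mathbf r,\mathbf y)=\mathrm{ATB}(\mathbf r,\mathbf p)+\frac1{T^2}\sum_tp_t(1-p_t).\tag{5}$$
For all $J$ and $S\sim J^T$,
$$\mathbb E\,\mathrm{ATB}(J_S)-\mathrm{ATB}(J)=\mathbb E\|H_{J_S}-H_J\|_2^2=\frac{\mathrm{Br}(J)-\mathrm{ATB}(J)}T\le\frac1T.\tag{6}$$

*Proof of Theorem 1.2, part 1.* In (5), the sum does not depend on $\mathbf r$. The term $\mathrm{ATB}(\mathbf r,\mathbf p)$ is nonnegative and vanishes at $\mathbf r=\mathbf p$. This is interim truthfulness.

Rearranging (6) gives
$$\mathbb E\,\mathrm{ATB}(J_S)=\Big(1-\frac1T\Big)\mathrm{ATB}(J)+\frac1T\mathrm{Br}(J).\tag{7}$$
Since $J^p$ is calibrated, $\mathrm{ATB}(J^p)=0$. Therefore
$$\mathbb E\,\mathrm{ATB}(J^r_S)-\mathbb E\,\mathrm{ATB}(J^p_S)\ge\frac{\mathrm{Br}(J^r)-\mathrm{Br}(J^p)}T=\frac{\mathbb E(r(x)-p(x))^2}T.$$
This is strict ex-ante truthfulness. ∎

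*Proof of Theorem 1.2, part 2.* By (6), $\mathbb E\,\mathrm{ATB}(J_S)\to\mathrm{ATB}(J)$. By (6) and Cauchy–Schwarz, $\mathbb E\|H_{J_S}-H_J\|_1\le\sqrt{2/T}$, so also $\mathbb E\,\ell_1\text{-}\mathrm{ATB}(J_S)\to\ell_1\text{-}\mathrm{ATB}(J)$. By Lemma 3.1, each limit is zero if $J$ is calibrated and positive otherwise. ∎

*Proof of Lemma 3.2.* Let $Z_1,\dots,Z_T$ be independent bounded random functions on $[-1,1]$, with average $\bar Z$. Adding variances at each point and integrating gives
$$\mathbb E\|\bar Z\|_2^2-\|\mathbb E\bar Z\|_2^2=\mathbb E\|\bar Z-\mathbb E\bar Z\|_2^2=\frac1{T^2}\sum_t\Big(\mathbb E\|Z_t\|_2^2-\|\mathbb EZ_t\|_2^2\Big).$$
For (5), take $Z_t=(r_t-y_t)\phi_{r_t}$. By (4), the $t$-th summand is $\mathbb E(r_t-y_t)^2-(r_t-p_t)^2=p_t(1-p_t)$.

For (6), take $Z_t=(v_t-y_t)\phi_{v_t}$, where $(v_t,y_t)$ is the $t$-th sample point. Then $\bar Z=H_{J_S}$ and $\mathbb EZ_t=H_J$, so each summand is $\mathrm{Br}(J)-\mathrm{ATB}(J)$. ∎

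## 4 Approximating Existing Measures with Two Bins

This section proves part 3 of Theorem 1.2. Fix $J$ and write $H=H_J$. Inequality (1) is immediate: Cauchy–Schwarz gives $\|H\|_1^2\le2\|H\|_2^2$, and $|H|\le1$ gives $\|H\|_2^2\le\|H\|_1$.

### 4.1 The Smooth Calibration Error

*Proof of (2).* For bounded $g:[-1,1]\to\mathbb R$, put $w_g(v)=\int_{v-1}^vg(s)\,ds$. By Fubini's theorem,
$$\mathbb E_J[(v-y)w_g(v)]=\int_{-1}^1g(s)H(s)\,ds.\tag{8}$$

For the upper bound, take $g=\operatorname{sign}H$. By (4), $w_g$ is bounded by $1$ in absolute value and is $2$-Lipschitz. So $w_g/2$ is an admissible weight, and (8) gives $\|H\|_1\le2\,\mathrm{smCal}(J)$.

For the lower bound, let $w:[0,1]\to[-1,1]$ be $1$-Lipschitz. It is an indefinite integral of a function $w'$ with $|w'|\le1$. Put $c=(w(0)+w(1))/2$, and for $q\in(0,1]$ set
$$g(q)=c+\tfrac12w'(q),\qquad g(q-1)=c-\tfrac12w'(q).$$
Then $|g|\le3/2$, and
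$$w_g(v)=c+\tfrac12\big(w(v)-w(0)\big)-\tfrac12\big(w(1)-w(v)\big)=w(v).$$
By (8), $\mathbb E_J[(v-y)w(v)]\le\frac32\|H\|_1$. Take the supremum over $w$. ∎

### 4.2 Continuity

**Lemma 4.1.** For any random triple $(u,v,y)$ with $(v,y)\sim J$ and $(u,y)\sim J'$,
$$\|H_J-H_{J'}\|_1\le3\,\mathbb E|u-v|.$$

*Proof.* We have
$$(v-y)\phi_v-(u-y)\phi_u=(v-u)\phi_v+(u-y)(\phi_v-\phi_u).$$
By (4), the right side has $L^1$ norm at most $3|u-v|$. Take expectations. ∎

When $J'$ is calibrated, $H_{J'}=0$. Taking the infimum over such triples proves the upper bound in (3).

### 4.3 The Distance to Calibration

Only the lower bound in (3) remains.

**Theorem 4.2.** $\mathrm{distCal}(J)\le\|H\|_1$.

For two pairs $(v,y)$ and $(v^*,y^*)$, denote the residuals by $\rho=v-y$ and $\rho^*=v^*-y^*$. The theorem follows by applying the second lemma below to the coupling supplied by the first.

**Lemma 4.3 (Sorting).** There is a coupling of $(v,y)\sim J$ with a calibrated pair $(v^*,y^*)$ such that $\mathbb E|\rho-\rho^*|=\|H\|_1$.

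*Proof.* Let $v^*$ have the same distribution as $v$, and draw $y^*\sim\mathrm{Ber}(v^*)$. This pair is calibrated. For either value of $y$,
$$\mathbb I[v-y\ge s]=\mathbb I[v\ge s]-y\,\phi_v(s),$$
and likewise for the starred pair. Taking expectations and subtracting gives
$$\Pr[\rho\ge s]-\Pr[\rho^*\ge s]=\mathbb E[v\,\phi_v(s)]-\mathbb E[y\,\phi_v(s)]=H(s).$$

Generate $\rho$ and $\rho^*$ by applying their quantile functions to one uniform random variable. Then draw each pair from its conditional distribution given its residual. For each $s$, one of the events $\{\rho\ge s\}$ and $\{\rho^*\ge s\}$ contains the other. Hence
$$\mathbb E|\rho-\rho^*|=\int_{-1}^1\mathbb E\big|\mathbb I[\rho\ge s]-\mathbb I[\rho^*\ge s]\big|\,ds=\int_{-1}^1|H(s)|\,ds.\qquad∎$$

**Lemma 4.4 (Repair).** Every coupling of $(v,y)\sim J$ with a calibrated pair $(v^*,y^*)$ satisfies $\mathrm{distCal}(J)\le\mathbb E|\rho-\rho^*|$.

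*Proof.* Define
$$z=\begin{cases}v^*&\text{if }y=y^*,\\ y&\text{if }y\ne y^*,\end{cases}\qquad u=\mathbb E[y\mid z].$$
The pair $(u,y)$ is calibrated. Since $u$ is a function of $z$, there is $\sigma:[0,1]\to\{\pm1\}$ with $|z-u|=\sigma(z)(z-u)$. Then
$$\begin{aligned}
\mathbb E|z-u|&=\mathbb E[\sigma(z)(z-y)]&&\text{(definition of }u)\\
&=\mathbb E\big[\sigma(v^*)\rho^*\,\mathbb I[y=y^*]\big]&&\text{(definition of }z)\\
&=-\mathbb E\big[\sigma(v^*)\rho^*\,\mathbb I[y\ne y^*]\big]&&\text{(calibration of }(v^*,y^*))\\
&\le\mathbb E\big[|\rho^*|\,\mathbb I[y\ne y^*]\big].
\end{aligned}$$

We also have the pointwise identity
$$|v-z|+|\rho^*|\,\mathbb I[y\ne y^*]=|\rho-\rho^*|.$$
Indeed, if $y=y^*$, both sides equal $|v-v^*|$. If $y\ne y^*$, one residual is nonnegative and the other is nonpositive, so both sides equal $|\rho|+|\rho^*|$.

Combining the two displays gives $\mathbb E|v-u|\le\mathbb E|v-z|+\mathbb E|z-u|\le\mathbb E|\rho-\rho^*|$. ∎

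This completes the proof of Theorem 1.2.

**Remark 4.5 (The two new constants are optimal).** Calibration of $(u,y)$ forces $\mathbb Eu=\mathbb Ey$, so $\mathrm{distCal}(J)\ge|\mathbb E(v-y)|$ always holds. If $v$ is constant, then $\|H\|_1=|\mathbb E(v-y)|$, so the lower bound in (3) is attained.

If $J$ is uniform on $\{(\frac14,0),(\frac34,1)\}$, then $H=\frac18(\phi_{1/4}-\phi_{3/4})$. Here $\|H\|_1=\frac18$ and $\mathrm{smCal}(J)=\frac1{16}$, so the upper bound in (2) is attained.

## 5 Linear-Time Calibration Tester

The remaining guarantees that HHW prove for ATB follow from (6) and Lemma 4.1. They include a linear-time algorithm for the testing problem of Hu et al. (2024). Arithmetic and rounding have unit cost.

**Corollary 5.1.** The following hold for both $\mathrm{ATB}$ and $\ell_1\text{-}\mathrm{ATB}$.

1. Replacing predictions $v$ by $u$ changes the error by at most $6\,\mathbb E|u-v|$ and $3\,\mathbb E|u-v|$, respectively.
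2. For $\varepsilon,\delta\in(0,1/3)$, a sample of size $O(\varepsilon^{-2}\log(1/\delta))$ estimates the error within $\varepsilon$ with probability at least $1-\delta$.
3. On $T$ points, the error can be computed in time $O(T\log T)$, and within $\varepsilon$ in time $O(T+1/\varepsilon)$.

*Proof.* Part 1 follows from Lemma 4.1 and the inequality $|a^2-b^2|\le2|a-b|$ on $[-1,1]$.

For part 2 we use the inequality of McDiarmid (1989): if changing one of $T$ independent inputs changes $f$ by at most $c$, then $\Pr[f\ge\mathbb Ef+a]\le e^{-2a^2/(Tc^2)}$ for $a>0$. Take $f=\|H_{J_S}-H_J\|_2$. Then $c=2/T$ works by (4), and $\mathbb Ef\le1/\sqrt T$ by (6). So $f\le\big(1+\sqrt{2\ln(1/\delta)}\big)/\sqrt T$ with probability at least $1-\delta$. The estimation error is at most $\sqrt2f$ for $\ell_1\text{-}\mathrm{ATB}$. It is at most $2f$ for $\mathrm{ATB}$, because $\|H_J\|_2,\|H_{J_S}\|_2\le1$.

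For part 3, sort the predictions and put $r_0=0$, $r_{T+1}=1$ and $A_k=\frac1T\sum_{t\le k}(r_t-p_t)$. Then
$$\mathrm{ATB}(\mathbf r,\mathbf p)=\sum_{k=0}^T(r_{k+1}-r_k)\big(A_k^2+(A_T-A_k)^2\big).$$
The $\ell_1$ variant has absolute values in place of squares. To approximate either one, round the predictions down to multiples of $\varepsilon/6$, use bucket sort, and apply part 1. ∎

**Theorem 5.2.** Let $S\sim J^T$.

1. If $J$ is calibrated, then $\mathrm{ATB}(J_S)\le1/T$ with probability at least $3/4$.
2. If $\mathrm{distCal}(J)\ge5/\sqrt T$ or $\mathrm{smCal}(J)\ge7.5/\sqrt T$, then $\mathrm{ATB}(J_S)>2/T$ with probability at least $3/4$.

The two cases can be distinguished in time $O(T)$, and the rate $1/\sqrt T$ is optimal.

*Proof.* If $J$ is calibrated, (7) gives $\mathbb E\,\mathrm{ATB}(J_S)=\mathbb E[v(1-v)]/T\le1/(4T)$. Markov's inequality proves part 1.

In part 2, inequalities (2) and (3) give $\|H_J\|_1\ge5/\sqrt T$, so $\|H_J\|_2\ge3.5/\sqrt T$. By (6) and Markov's inequality, $\|H_{J_S}-H_J\|_2\le2/\sqrt T$ with probability at least $3/4$. On that event, $\mathrm{ATB}(J_S)\ge1.5^2/T>2/T$.

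The tester computes $\mathrm{ATB}(J_S)$ within $1/(2T)$ and accepts if the result is at most $3/(2T)$. By Corollary 5.1, this takes time $O(T)$.

For optimality, fix $v=1/2$ and compare $y\sim\mathrm{Ber}(1/2+\gamma)$ with $y\sim\mathrm{Ber}(1/2)$. The first distribution has $\mathrm{distCal},\mathrm{smCal}\ge\gamma$, and the second is calibrated. Their Kullback–Leibler divergence is at most $4\gamma^2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the acceptance probabilities of any test on $T$ samples differ by at most $\gamma\sqrt{2T}$. A constant gap therefore requires $\gamma=\Omega(1/\sqrt T)$. ∎
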